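# Social Learning with Misspecified Belief Hierarchies: An Undecidability Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bohren and Hauser (2018) give a finite test for whether misspecified agents learn the true state with positive probability, and sufficient conditions for them to learn it with probability one. We ask whether any test determines exactly when the probability is one, and show that none does. We construct a one-parameter family of models with two states, two actions, binary signals, a common prior and a fixed finite type space. Everyone who learns from others has the same type. This type understands the signals but is wrong about the population, in which she imagines further types that are not present. Throughout the family, the truth is the only locally stable outcome. Yet from any computer program one can compute a rational parameter value at which, in a given state, learning is complete if and only if the program prints infinitely often. Otherwise, agents become certain of the wrong state with positive probability. Among rational models in which the truth is strictly locally stable, deciding complete learning is $\Pi_2$-complete. The construction uses many types and is not generic.

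KEYWORDS: Social learning, model misspecification, belief hierarchies, undecidability

## 1 Introduction

A person who watches others choose has to judge how much of their behavior reflects information and how much reflects imitation. Her judgment depends on who she thinks the imitators are and what she thinks they believe. That depends in turn on who she thinks *they* take the imitators to be. Bohren and Hauser (2018), henceforth BH, describe this reasoning with a finite set of types, each holding a possibly incorrect distribution over the types of others.

Their analysis rests on a finite calculation. At each profile in which every type is certain of some state, one computes the expected change in each type's log likelihood ratio. Apart from ties, the signs of these numbers determine which limit beliefs are locally stable, and whether correct learning has positive probability. They also give a sufficient condition for *complete* learning, meaning correct learning with probability one. The condition is that the truth is the only locally stable outcome and that certain graphs built from the signs have no cycles.

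In this paper, we ask whether the characterization can be finished. Is there a necessary and sufficient condition for complete learning that can be checked from the primitives? We allow the condition to use magnitudes as well as signs, behavior at interior beliefs, and any finite amount of computation.

There is no such condition, even with binary actions and signals. Our main result (Theorem 1) fixes a simple population. In one version, three quarters of agents follow their own signals, and the remaining quarter share a single misspecified type. We vary one number in that type's belief hierarchy. None of the signs in BH's calculation changes, and the truth remains the only locally stable outcome. Nevertheless, the parameter can encode any computer program, in such a way that learning is complete exactly when the program prints infinitely often. For example, there is a rational parameter value at which learning is complete if and only if there are infinitely many twin primes. Theorem 2 gives a matching upper bound on the difficulty of the problem.

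The mechanism is an ordinary feature of inference. If an agent thinks that some type has become convinced of state $L$, she expects more $L$ actions and reads the same history less favorably for $L$. One type's conviction therefore inhibits another's, and inhibition is enough to build logic gates. The *strength* of a conviction is unbounded, so it can serve as memory. While the population herds on the wrong action, the imagined types run a program whose output determines whether the herd can last.

The main difficulty is that we control neither the data nor the point at which the computation starts. Every action moves every belief, and every finite history has positive probability. To obtain a probability-one conclusion, the hierarchy must recover from any history and then compute forever without error.

**Related Literature.** The model descends from Smith and Sørensen (2000) and Bohren (2016). Bohren and Hauser (2021) is the published development of BH. Esponda, Pouzo, and Yamamoto (2021), Fudenberg, Lanzani, and Strack (2021) and Frick, Iijima, and Ishii (2023) provide general tools for establishing convergence and stability under misspecification. Our result limits what any mechanically checkable conditions can achieve in BH's framework. Hązła, Jadbabaie, Mossel, and Rahimian (2021) show that Bayesian decisions in networks are hard to compute. Here each agent's decision is easy, and the difficulty belongs to the analyst who wants to predict the long run.

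The closest results concern other dynamics. Gamarnik (2002) proves that stability of constrained random walks is undecidable, and Gamarnik and Katz (2010) do so for the deterministic Skorokhod problem with a given starting state. Andrade, Frongillo, and Piliouras (2022) simulate Turing machines with replicator dynamics from prescribed initial conditions. Hirota (2026) shows that basin probabilities of those dynamics can be noncomputable. In our setting, the transitions must come from Bayes' rule applied to one common random bit per period, and the simulation must succeed on almost every path.

We borrow several ideas. Counter machines are treated in Minsky (1967). Restarting a machine with growing time limits is used by Blondel, Bournez, Koiran, Papadimitriou, and Tsitsiklis (2001), and Maass (1996) stores unbounded information in the timing of events. Our clock is an inhibitory ring of the kind studied by Glass and Pasternack (1978), and is related to the cycling example of Jordan (1993). The gates and latches are textbook digital design. Separating beliefs by first moving them near agreement is BH's idea.

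Section 2 presents the model and Section 3 derives the belief dynamics. Section 4 states the results, Section 5 describes the hierarchy behind them, and Section 6 concludes. The Appendix contains the proofs.

## 2 The Framework

### 2.1 The Model

**States, Actions and Signals.** The state $\omega\in\{L,R\}$ has common prior $1/2$. Agents $t=1,2,\dots$ each observe all earlier actions and a private signal, and then choose $a_t\in\{L,R\}$. Signals are binary and conditionally independent, and they match the state with probability $2/3$.

**Types.** Each agent privately draws a type from a distribution $\pi$, independently of everything else. There are three kinds of type.

- Two *noise* types ignore all information. One always chooses $L$ and the other always chooses $R$.
- An *autarkic* type $\theta_A$ follows her signal.
- There are $k$ *sociable* types $\theta_1,\dots,\theta_k$. They have payoff $\mathbb 1_{a=\omega}$, know the signal distribution, and break ties toward $R$.

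Sociable type $\theta_i$ updates by Bayes' rule under the belief that types are drawn from $\hat\pi_i$. A *model* is a list $(\pi,\hat\pi_1,\dots,\hat\pi_k)$ in which every distribution gives $\theta_A$ positive probability. It is *rational* if all its entries are rational.

### 2.2 Discussion of Model

This is a special case of BH's framework, and it satisfies their Assumptions 1–4. The noise types can be taken to regard signals as uninformative and to prefer matching the state, with unequal rewards in the two states.

As in BH's level-$k$ application, a sociable type errs only about the distribution of types, and she may believe in types that have no share of the population. Unlike that application, we use their general framework's allowance for types that believe in one another.

## 3 Action Choices and Beliefs

**The Individual Decision Problem.** Let $\lambda_i(t)$ be type $\theta_i$'s likelihood ratio for $L$ against $R$ after $t$ actions, and let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$. Her behavior is summarized by her *stance* $s_i$.

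- If $\lambda_i>2$, she chooses $L$ after either signal. We say that she is *on* and write $s_i=1$.
- If $\lambda_i\le 1/2$, she chooses $R$ after either signal. She is *off*, and $s_i=-1$.
- Otherwise she follows her signal. She is *undecided*, and $s_i=0$.

**The Likelihood Ratio.** Averaging these choices under $\pi$ gives the true action probability $\psi(a|\omega,\boldsymbol\lambda)$. Averaging under $\hat\pi_i$ gives the subjective probability $\hat\psi_i(a|\omega,\boldsymbol\lambda)$. Beliefs start at $\lambda_i(0)=1$ and satisfy

$$\lambda_i(t+1)=\lambda_i(t)\,\frac{\hat\psi_i(a_{t+1}|L,\boldsymbol\lambda(t))}{\hat\psi_i(a_{t+1}|R,\boldsymbol\lambda(t))}.\tag{1}$$

**Wirings.** A *wiring* assigns to each sociable type an affine function of the stances,

$$I_i(s)=b_i-\sum_j W_{ij}s_j,\qquad W_{ij}\ge0 .$$

Type $i$ *watches* type $j$ if $W_{ij}>0$. Fix $\beta\in(0,1/4]$ and a small $\eta>0$. Define $\hat\pi_i$ by giving probability $3\beta$ to $\theta_A$, probability $2\eta W_{ij}$ to $\theta_j$, and probabilities

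$$\frac{1-3\beta}{2}-\eta\sum_jW_{ij}\mp\eta b_i\tag{2}$$

to the $L$ and $R$ noise types, respectively.

Write $\xi_t=1$ if $a_t=L$ and $\xi_t=-1$ otherwise. Rescale beliefs by setting

$$x_i=\frac{1-\beta^2}{4\beta\eta}\log\lambda_i .$$

Type $i$ is then undecided when $x_i$ lies in a window $(-B,B]$, which is the same for all types.

**Lemma 1 (Wiring).** *Given $\beta$, $k$ and a bound on the coefficients of the wiring, the following holds for all small $\eta$. Beliefs satisfy*

$$x_i(t+1)-x_i(t)=\mu_i(s(t))+\sigma_i(s(t))\,\xi_{t+1},\tag{3}$$

*and there are a number $\sigma>0$ and an odd function $\phi$, common to all types, such that:*

1. *$\mu_i$ equals $I_i$ times a factor in $[0.99,1.01]$, $\sigma_i\in[0.99\sigma,1.01\sigma]$, and $|\mu_i|\le\beta\sigma/100$.*
2. *If no type watched by $i$ is undecided, then $\mu_i=\phi(I_i)$. If also $I_i=0$, then $\sigma_i=\sigma$.*
3. *No type moves between on and off in one step.*

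We call $\mu_i$ the *drift*. It is the expected change in $x_i$ when the two actions are equally likely.

## 4 Asymptotic Learning

### 4.1 Asymptotic Learning Outcomes

The true state is $R$ throughout. Learning is *correct* if $\boldsymbol\lambda(t)\to0^k$, and *complete* if it is correct almost surely. It is *incorrect for $\theta_i$* if $\lambda_i(t)\to\infty$.

For $\boldsymbol\lambda\in\{0,\infty\}^k$, BH define

$$\gamma_i(\boldsymbol\lambda,R)=\sum_a\psi(a|R,\boldsymbol\lambda)\log\frac{\hat\psi_i(a|L,\boldsymbol\lambda)}{\hat\psi_i(a|R,\boldsymbol\lambda)} .$$

Their set $\Lambda(R)$ of locally stable outcomes consists of the profiles at which $\gamma_i<0$ whenever $\lambda_i=0$, and $\gamma_i>0$ whenever $\lambda_i=\infty$. Their set $\Lambda_M(R)$ of candidate mixed outcomes, in which only some types' beliefs converge, also depends only on the signs of the $\gamma_i$. In a rational model these signs can be computed exactly.

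### 4.2 Undecidability of Complete Learning

Fix a standard numbering $e=1,2,\dots$ of programs that take no input and may print from time to time.

**Theorem 1.** *There is an integer $k$ with the following property. For every rational $\beta\in(0,1/4]$, there are an integer $e_0$ and a family of models $\mathcal M(q)$, $q\in(0,1]$, with $k$ sociable types, such that:*

1. **Population.** *The true shares are $\beta$ for $\theta_1$, $3\beta$ for $\theta_A$, and $(1-4\beta)/2$ for each noise type. Every $\hat\pi_i$ gives $\theta_A$ its true share and is within $\beta$ of $\pi$ in total variation. Only one $\hat\pi_i$ depends on $q$. The dependence is affine, and all coefficients in the family are rational.*

2. **Local Stability.** *The signs of all the $\gamma_i(\boldsymbol\lambda,R)$ are independent of $q$, and $\Lambda(R)=\{0^k\}$. At every other profile in $\{0,\infty\}^k$, some $\gamma_i$ points strictly away from the profile.*

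3. **Learning.** *Let $e\ge e_0$ and $q=2^{-e!}$. If program $e$ prints infinitely often, learning is complete. Otherwise, learning is incorrect for $\theta_1$ with positive probability.*

When learning is incorrect for $\theta_1$, all but finitely many sociable agents choose the wrong action. The restriction $e\ge e_0$ costs nothing, since a program can be padded to have an arbitrarily large number.

A property is $\Pi_2$ if it can be written as "for every $N$ there is a $t$ such that a computable condition holds." It is *$\Pi_2$-complete* if, in addition, every $\Pi_2$ property reduces to it by a computable map. Such a property cannot be decided even with access to a solution of the halting problem.

**Theorem 2.** *Among rational models with $0^k\in\Lambda(R)$, complete learning is $\Pi_2$-complete. It remains so within the family $\mathcal M(q)$ with $q$ rational.*

Call a condition on rational models *verifiable* if some algorithm halts exactly on the models that satisfy it. An example is the existence of a Lyapunov function, in any class, together with a formal proof of its properties.

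**Corollary 1.** *Every verifiable sufficient condition for complete learning misses some rational $\mathcal M(q)$ in which learning is complete. Every verifiable sufficient condition for its failure misses some rational $\mathcal M(q)$ in which it fails.*

### 4.3 Discussion of Results

**Relation to the Finite Characterization.** The failures in Theorem 1 are mixed outcomes: $\theta_1$ becomes certain while imagined types cycle. BH's condition for excluding mixed outcomes does not hold in our family. Theorem 1 shows that the cases left open by that condition cannot all be resolved by a finer one.

**Relation to Robustness.** BH show that, in a fixed environment, sufficiently small misspecification preserves complete learning. Our misspecification can be arbitrarily small, but the share of autarkic agents shrinks with it. Thus no bound on misspecification that is uniform across environments makes the problem decidable.

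**Scope.** The number $k$ is large, and we make no attempt to minimize it. All sociable types but one have zero population share. The construction also uses exact equalities, such as drifts that vanish at certain profiles. We claim nothing about generic models.

## 5 The Hierarchy

In the population of Theorem 1, the probability of action $L$ is exactly $1/2$ while $\theta_1$ is on. During a wrong herd, actions are therefore fair coin flips. We build a wiring whose response to coin flips depends on program $e$.

### 5.1 Components

**Gates.** The *gate* $\mathrm{NOR}(J)$ is a type with

$$I=1-\sum_{j\in J}(1+s_j).$$

It drifts up if all its inputs are off, and down if any input is on.

**The Clock.** Three types $c_1,c_2,c_3$, indexed modulo 3, have

$$I_r=-v_r\Big(\frac{g+1}{2}s_{r-1}+\frac{g-1}{2}s_{r+1}\Big),\qquad (v_1,v_2,v_3)=(2,1,1),\tag{4}$$

where $g$ is large. Their stances will run through six phases, each about $g$ times as long as the last. The *read phase* is the one in which $c_1$ and $c_2$ are off. The *write phase* is the one in which $c_2$ and $c_3$ are off.

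**Latches.** A *latch* with input type $D$ and clock types $c,c'$ consists of five gates:

$$\bar D=\mathrm{NOR}(D),\qquad U=\mathrm{NOR}(\bar D,c,c'),\qquad V=\mathrm{NOR}(D,c,c'),$$

$$Q=\mathrm{NOR}(V,\bar Q),\qquad \bar Q=\mathrm{NOR}(U,Q).$$

We multiply $I_Q$ by two. The output $Q$ copies $D$ while $c$ and $c'$ are off, and otherwise holds its value.

**The Controller.** The *controller* is a finite automaton, specified in Section 5.2, whose state is a list of bits. It reads the stances of certain types, called *sensors*.

Each state bit has a latch enabled in the write phase, called its *store*. Each store and each sensor is the input of a latch enabled in the read phase, called a *buffer*. Two layers of gates compute the next state from the buffers' types $Q,\bar Q$ and feed it to the stores. Any list of bits that does not encode a state is sent to a fixed valid state.

**Hourglasses.** An *hourglass* consists of three types, indexed modulo 3, all of which are sensors. It has three *control bits* $p_1,p_2,p_3$. These are the stances of three store outputs, and in a valid state they are not all equal. The wiring is

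$$I_r=-\frac{s_r+p_r}{2}-\Gamma\,\frac{s_{r-1}+p_{r-1}}{2},\tag{5}$$

where $\Gamma$ is large. Type $r$ is *idle* if $s_r=-p_r$. The index $r$ with $p_r=p_{r+1}$ is the *source*, $r+1$ is the *target*, and $r+2$ is the *bystander*.

To *call* an hourglass, the controller reverses the target's control bit, which makes that type the new source. It then waits until it reads that the new target is idle, then the bystander, and then the source. Each wait begins with a fresh reading. The call is *short* if the first reading in the last wait finds the source idle, and *long* otherwise. The next call, of whichever hourglass, starts as soon as this one ends.

During a call, the source gives up its old conviction, and meanwhile the target acquires one about $\Gamma$ times as strong. The strength of this conviction therefore records how often the hourglass has been called.

**Input and Output.** The parameter enters through one further sensor, the *flag*, with

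$$I_F=q-(1+p_F),\tag{6}$$

where $p_F$ is a state bit. The type that is actually present is $\theta_1=\mathrm{NOR}(\text{alarm})$, where the *alarm* is another state bit.

### 5.2 The Controller's Instructions

**A Counter Machine.** A counter machine has finitely many control states and $n$ nonnegative integer counters, initially zero. At each step it sees which counters are zero, changes each by at most one, and changes state. Such machines can simulate any program (Minsky 1967). Fix a machine $\mathcal U$ that also sees the current reading of the flag, and that works in three stages:

1. It counts the steps until it first sees the flag on, obtaining a number $j\ge1$.
2. It finds an $e$ that minimizes $|\log(j/e!)|$.
3. It simulates program $e$, from a configuration that depends only on $e$. Whenever the program prints, say at step $m$ of this stage, $\mathcal U$ pauses in designated *alarm states* until at least step $4m$, and then resumes.

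**Rounds.** There are $H=n+3$ hourglasses: a *reference* numbered $0$, one for each counter $1,\dots,n$, a *timer* and a *spare*. A *sweep* of a set of hourglasses calls each member once.

The controller always works in *rounds*. A round is a sweep of a chosen set $J$, possibly empty, followed by three sweeps of all the hourglasses. We say that the round *raises* $J$ by one. To *lower* an hourglass is to raise all the others. The round also *tests* the hourglass that is called first in its last sweep, and the test is *positive* if that call is long.

**Epochs.** Let $\Delta=n+2$ and $P=3\Delta+3$. The controller repeats the following *epoch* forever.

- **E1.** For $i=0,\dots,n$ in turn, raise $i$ as long as a test of $i$ is negative.
- **E2.** Lower the spare by $P$, keeping $p_F$ on during these rounds only. Put $\mathcal U$ in its initial control state.
- **E3.** As long as a test of the timer is negative, perform one step of $\mathcal U$, raise the timer by $P$, and lower the spare by $2P$.
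- **E4.** Set the alarm on if $\mathcal U$ is in an alarm state, and off otherwise. Exchange the roles of timer and spare.

To check counter $i$ during a step of $\mathcal U$, the controller raises $i$ by $2\Delta$, tests it, and lowers it by $2\Delta$. A positive test is read as zero. To increment the counter it lowers $i$ by $P-1$, and to decrement it raises $i$ by $P-1$.

**Constants.** These instructions determine all the gates. Let $f$ bound the number of inputs of a gate, and set

$$\kappa=10f,\qquad g=10\kappa^6,\qquad K=(2g)^{20},\qquad \Gamma=2(3K)^{10H}.\tag{7}$$

Finally, choose a rational $\eta$ for which Lemma 1 holds for every $q\in(0,1]$, and for which the probabilities in (2) exceed $(1-4\beta)/2$. Together with the population in Theorem 1, this defines $\mathcal M(q)$.

**Proposition 1 (Response to Coin Flips).** *Suppose that actions are independent fair coin flips and that $q=2^{-e!}$, with $e$ sufficiently large. If program $e$ prints finitely often, then $\lambda_1(t)\to\infty$ almost surely. If it prints infinitely often, then almost surely $\theta_1$ is off at infinitely many dates.*

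## 6 Conclusion

A finite hierarchy of Bayesian types, all watching the same binary actions, can carry out an arbitrary computation despite the noise in those actions. As a result, no algorithm determines from the primitives whether learning is complete, even when the truth is the only locally stable outcome. An exact and checkable characterization must restrict the type space or the parameters. We leave open whether one exists for acyclic hierarchies, in which each type believes only in lower types.

## References

Andrade, G. P., R. Frongillo, and G. Piliouras (2022): "No-Regret Learning in Games is Turing Complete," arXiv:2202.11871.

Blondel, V. D., O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis (2001): "Deciding Stability and Mortality of Piecewise Affine Dynamical Systems," *Theoretical Computer Science*, 255, 687–696.

Bohren, J. A. (2016): "Informational Herding with Model Misspecification," *Journal of Economic Theory*, 163, 222–247.

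Bohren, J. A. and D. N. Hauser (2018): "Social Learning with Model Misspecification: A Framework and a Robustness Result," PIER Working Paper 18-017.

——— (2021): "Learning with Heterogeneous Misspecified Models: Characterization and Robustness," *Econometrica*, 89, 3025–3077.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021): "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory*, 195, 105260.

Frick, M., R. Iijima, and Y. Ishii (2023): "Belief Convergence under Misspecified Learning: A Martingale Approach," *Review of Economic Studies*, 90, 781–814.

Fudenberg, D., G. Lanzani, and P. Strack (2021): "Limit Points of Endogenous Misspecified Learning," *Econometrica*, 89, 1065–1098.

Gamarnik, D. (2002): "On Deciding Stability of Constrained Homogeneous Random Walks and Queueing Systems," *Mathematics of Operations Research*, 27, 272–293.

Gamarnik, D. and D. Katz (2010): "Stability of Skorokhod Problem is Undecidable," arXiv:1007.1694.

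Glass, L. and J. S. Pasternack (1978): "Stable Oscillations in Mathematical Models of Biological Control Systems," *Journal of Mathematical Biology*, 6, 207–223.

Hązła, J., A. Jadbabaie, E. Mossel, and M. A. Rahimian (2021): "Bayesian Decision Making in Groups is Hard," *Operations Research*, 69, 632–654.

Hirota, D. (2026): "When Basin Probabilities Become Noncomputable in Replicator Dynamics," arXiv:2612.02944.

Jordan, J. S. (1993): "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games and Economic Behavior*, 5, 368–386.

Maass, W. (1996): "Lower Bounds for the Computational Power of Networks of Spiking Neurons," *Neural Computation*, 8, 1–40.

Minsky, M. L. (1967): *Computation: Finite and Infinite Machines*, Prentice-Hall.

Rogers, H. (1967): *Theory of Recursive Functions and Effective Computability*, McGraw-Hill.

Smith, L. and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

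Strassen, V. (1964): "An Invariance Principle for the Law of the Iterated Logarithm," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 3, 211–226.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

Type $i$ believes that action $L$ has probability $\frac12+m+h$ in state $L$ and $\frac12+m-h$ in state $R$, where

$$m=-\eta I_i(s),\qquad h=\frac\beta2+\frac\eta3\sum_{j:\,s_j=0}W_{ij}.$$

The changes in $\log\lambda_i$ after actions $L$ and $R$ are

$$\log\frac{1/2+m+h}{1/2+m-h}\qquad\text{and}\qquad\log\frac{1/2-m-h}{1/2-m+h}.$$

Their average is

$$\frac12\log\frac{1/4-(m+h)^2}{1/4-(m-h)^2}=\frac{4\beta\eta}{1-\beta^2}\,I_i\,(1+O(\eta)),$$

and it is odd in $m$. Half their difference is $\log\frac{1+\beta}{1-\beta}+O(\eta)$, with no error when $m=0$ and $h=\beta/2$.

Rescaling gives parts 1 and 2, with $\sigma$ of order $1/\eta$. Part 3 holds because $\log\frac{1+\beta}{1-\beta}\le\log\frac53<\log 2$. □

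### A.2 Proof of Proposition 1

Throughout this subsection, actions are fair coin flips and $q$ is fixed. Statements about late dates hold almost surely beyond some random date. Constants in $O(\cdot)$ may depend on the model.

Let $S(t)=\sum_{u\le t}\xi_u$, and let $M_i(t)$ be the sum of the noise terms in (3). Write

$$\nu(T)=\sqrt{T\log t}+\log t,$$

where $t$ is the last date under consideration. We use three standard facts.

- **(F1)** By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, for all large $t$, each $M_i$ changes by $O(\nu(T))$ over any $T$ consecutive dates up to $t$. Consequently, a type whose drift stays at least $0.99$ in one direction *crosses cleanly*: its changes of stance all fall within $O(\log t)$ consecutive dates.
- **(F2)** By the martingale strong law, a martingale with bounded increments and predictable quadratic variation $\langle M\rangle_t$ is almost surely $O(1+\langle M\rangle_t^{2/3})$.
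- **(F3)** By the functional law of the iterated logarithm (Strassen 1964), almost surely, for every $C>1$ there are arbitrarily large $N$ such that $S(t)\ge\sqrt N$ for all $t\in[N,CN]$.

#### A.2.1 Statement of Lemmas

Lemmas 2–4 show that the clock starts and the controller runs. Lemmas 5–7 show that the hourglasses count.

A latch is *free* while $U$ and $V$ are off. In that case $I_Q=-2s_{\bar Q}$ and $I_{\bar Q}=-s_Q$. A *ring* is either the clock or the pair $(Q,\bar Q)$ of a latch that remains free. A ring is *$A$-split* if all its members have $|x_r|\ge A$ and their signs are not all equal.

**Lemma 2 (Splitting).** *For each $A>B$ there are $n_0$ and $c>0$ such that, from any state with an undecided member, a ring becomes $A$-split within $n_0$ dates with probability at least $c$.*

**Lemma 3 (Clock).** *There are dates $t_m$, with $g/2\le t_{m+1}/t_m\le2g$ for large $m$, such that the clock's stances are constant on each late phase $[t_m,t_{m+1})$ after its first $O(\log t_m)$ dates. Successive phases run cyclically through the six nonconstant on/off patterns, changing one stance at a time.*

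A *cycle* runs from the start of one read phase to the start of the next.

**Lemma 4 (Controller).** *In every late cycle, the controller makes one transition, using one on/off reading for each sensor. If a sensor is on at all but $o(t)$ dates of the read phase, it is read as on, and likewise for off. State bits change only in the write phase, at most once each, and they cross cleanly.*

Let $\rho=\phi(\Gamma)/\phi(1)$. By Lemma 1 and (7), $\rho$ is within 3% of $\Gamma$, and $(3K)^H\le\rho^{0.1}$.

**Lemma 5 (Calls).** *Every call ends. Each late call, starting at date $a$, has a* size *$y\ge0$ with the following properties.*

1. *The next call of any hourglass starts at a date $a'$ with $\max\{2a,y/2\}\le a'\le K\max\{a,y\}$.*
2. *The call is short if $y\le a$ and long if $y>Ka$.*
3. *The next call of the same hourglass, starting at $a^+$, has size $y^+=\rho y+O((a^+)^{0.6})$.*

Part 3 leaves open the possibility that the sizes remain lost in the noise forever. The next lemma rules this out.

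**Lemma 6 (No Hourglass Stays Empty).** *For each hourglass there is a random $Y>0$ such that its $m$th call has size $(1+o(1))Y\rho^m$.*

Define the *level* of an hourglass as $\log_\rho Y+m$, where $m$ is the index of its next call. Its *lag* is the highest level minus its own. Each call adds exactly one to a level. Up to a shift common to all hourglasses, a round therefore adds one to the levels in $J$.

**Lemma 7 (Tests).** *A late test is positive if the lag is at most $1/2$, and negative if the lag is at least $3/2$.*

#### A.2.2 Proofs of Lemmas 2–7

**Proof of Lemma 2.** In either ring, whenever $s_{r-1}\ne0$, member $r$ has drift of sign $-s_{r-1}$ and magnitude at least $0.99$.

Take $T$ large and put $\delta=T^{2/3}\ge A$. With probability at least $1/2$, every member's noise has oscillation at most $\delta$ over the next $T$ dates. Choose $A_0$ so large that a member with $|x_j|\ge A_0$ must keep $|x_j|\ge A$ for $T$ dates.

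Suppose first that there is such a member, say with $x_j>0$. On the event above, $x_{j+1}$ drifts down throughout, so the dates at which $|x_{j+1}|\le3\delta$ lie in an interval of length $O(\delta)$. In the clock, $x_{j+2}$ has drift of constant sign on each side of that interval. It therefore also satisfies $|x_{j+2}|\le3\delta$ at only $O(\delta)$ dates. Since $\delta=o(T)$, there is a date at which every member other than $j$ has $|x_r|>3\delta$.

The members cannot all be positive at that date. If they were, $x_{j+1}$ would have exceeded $2\delta$ at all earlier dates. In the clock, $x_{j+2}$ would then have drifted down throughout, and so it too would have started above $2\delta$. No member would have been undecided initially, a contradiction. The ring is therefore $A$-split.

Suppose instead that all $|x_r|<A_0$. For a large fixed $N$, a run of $N$ actions $L$ puts every member within 3% of $N\sigma$. All members now drift down, one about twice as fast as the rest. By the law of large numbers, with probability at least $1/2$ the fast member becomes undecided within $O(N)$ dates, while the rest still exceed $N\sigma/4\ge A_0$. The first case now applies. □

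**Proof of Lemma 3.** Put $u_r=x_r/v_r$. Fix a small $\varepsilon>0$, and then a large $A\ge B/\varepsilon$. Suppose that the clock is $2A$-split at some date, and shift time so that this date is $t_0=A$. With probability at least $1/2$,

$$|M_r(t)-M_r(t_0)|\le\varepsilon t\quad\text{for all } r \text{ and all } t\ge t_0 .$$

On this event, we construct dates $t_m$ at which, after a cyclic relabeling and possibly a change of all signs,

$$u_1\ge-B,\qquad u_2\ge t_m,\qquad u_3\le-t_m/4.\tag{8}$$

This holds at $t_0$. Suppose it holds at $t_m$. Until member 2 or 3 becomes undecided, $u_1$ has drift at least $0.99$, so member 1 is on after $O(\varepsilon t_m)$ dates. From then on, (4) shows that the drifts of $(u_1,u_2,u_3)$ are within 1% of $(1,-1,-g)$.

For small $\varepsilon$, member 3 therefore stays off. Member 2 becomes undecided at a date $t_{m+1}=t_m+T_m$, with $T_m$ within 2% of $u_2(t_m)$. Over this phase, $u_1$ and $-u_3$ gain $T_m$ and $gT_m$, to within 2%. Since $t_{m+1}\le2.03\,T_m$, the triple $(-u_2,-u_3,-u_1)$ satisfies (8) at $t_{m+1}$.

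For $m\ge2$, these estimates put $T_{m+1}$ within 10% of $gT_m+T_{m-1}$. This gives the bounds on $t_{m+1}/t_m$, which the time shift does not affect for large $m$. The crossings are clean by (F1).

Finally, some clock type is undecided infinitely often. Otherwise the stances would eventually be constant, two adjacent members would agree, and the second of them would drift into the window. At each date with an undecided member, Lemma 2 and the argument above give the conclusion a conditional probability bounded away from zero. By Lévy's zero–one law, it has probability one. □

**Proof of Lemma 4.** We first establish three properties on late intervals $[a,b]$ with $b/a$ bounded.

*Settling.* Suppose that all inputs of a gate are off at all but $o(a)$ dates of $[a,b]$. The gate's drift never exceeds $4.04f$ in magnitude, so $|x(a)|\le5fa$. Hence

$$x(t)\ge-5fa+0.99(t-a)-o(a)\ge t/4\quad\text{on }[\kappa a,b].$$

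Likewise, if some input is on at all but $o(a)$ dates, then $x(t)\le-t/4$ on $[\kappa a,b]$.

*Holding.* Suppose that $Q$ has settled on and $\bar Q$ has settled off. As long as $V$ stays off, each drifts away from zero while the other keeps its stance. By (F1), both keep their stances. The same holds with $(Q,V)$ and $(\bar Q,U)$ exchanged.

*Resolution.* Suppose that a latch is free throughout $[a,b]$. We claim that $Q$ and $\bar Q$ have constant, opposite stances on $[2\kappa a,b]$, whatever their state at $a$.

For large $A$, an $A$-split free latch never again has an undecided member with probability at least $1/2$. By Lemma 2, the number of dates with an undecided member therefore has a geometric tail, uniformly in the initial state. For each integer $a$, apply this to a free copy started from the state at $a$ and driven by the same coin flips. The Borel–Cantelli lemma shows that, for all large $a$, there are at most $\sqrt a$ such dates in $[a,b]$.

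Between consecutive such dates the stances are constant. If they are equal, the member that was just undecided drifts back to the window. If they are opposite, both members drift away, so any return must be quick. By (F1), each gap is $O(\log a)$. All these dates thus lie in an interval of length $o(a)$, after which the stances are opposite.

If the first such date is at most $\kappa a$, this proves the claim. If there is none by $\kappa a$, settling and holding prove it.

*One cycle.* By Lemma 3, each phase multiplies the date by at least $5\kappa^6$, and the read and write phases are not adjacent. If a buffer's input is constant at all but $o(t)$ dates of the read phase, four applications of settling show that the buffer copies it. Holding then preserves the copy.

Whatever its input did, the buffer is free from $\kappa b$ until the next read phase, where $b$ is the end of this one. By resolution, it has a definite value from $2\kappa^2b$ onward. The transition logic and the stores' gates $\bar D$ settle by $2\kappa^5b$, before the write phase.

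Consider a store whose input is now on; the other case is symmetric. Its gate $V$ stays off. If its output is already on, holding applies. Otherwise $U$ drifts up during the write phase and crosses cleanly. Then $\bar Q$ drifts down and crosses cleanly. The output $Q$ drifts down until that crossing and up after it, so it too crosses cleanly. By settling, all this happens within the write phase, and holding preserves the result until the next one. □

**Proof of Lemma 5.** Consider an hourglass from the start of one of its calls to the start of its next. Its control bits are constant on this interval, apart from a transition of $O(\log t)$ dates, which changes beliefs by $O(\log t)$. Label the source, target and bystander $1,2,3$. Put

$$z_r=-p_rx_r,\qquad d_r=\frac{1+p_rs_r}{2}.$$

Thus $d_r$ equals $1$, $1/2$ or $0$ according to whether $z_r$ is below, in or above the window, and $d_r=0$ means idle. By (5), up to factors in $[0.99,1.01]$, the drifts of $z_1,z_2,z_3$ are

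$$d_1-\Gamma d_3,\qquad d_2+\Gamma d_1,\qquad d_3-\Gamma d_2.\tag{9}$$

*Step 1: coming to rest.* Call a nonnegative sequence *negligible* if its sum over any $T$ consecutive dates is $O(\nu(T))$. Suppose that the drift of $z_r$ is at least $0.99d_r$ minus a negligible sequence, and that initially $z_r\ge-O(\log t)$. We claim that $z_r\ge-O(\log t)$ throughout and that $d_r$ is negligible. We then say that type $r$ is *at rest*.

Over $T$ dates spent below the window, $z_r$ gains at least $0.99T-O(\nu(T))\ge-O(\log t)$. This proves the first assertion. For the second, take any $T$ consecutive dates and stop at the last one with $d_r>0$, where $z_r\le B$. Then

$$0.99\sum d_r\le B+O(\log t)+O(\nu(T)).$$

If $z_r$ instead starts lower, it reaches the window in finite time and is at rest from then on.

By (9), this argument applies to the target. Once the target is at rest it applies to the bystander, and once the bystander is at rest it applies to the source. A type at rest is read as idle, so every call ends.

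Conversely, a type that is read as idle had $z_r\ge-B$ at some date in that read phase. The order of the three waits therefore ensures that all three types are at rest when a call ends, with constants that do not depend on the earlier history.

*Step 2: timing.* In every subsequent call, the target and bystander are at rest from the start. The source has $z_1(a)\le O(\log a)$, because its control bit has just been reversed. Define

$$y=\max\{0,-z_1(a)\}/\phi(1).$$

While $d_1=1$, part 2 of Lemma 1 shows that $z_1$ and $z_2$ have drifts exactly $\phi(1)$ and $\phi(\Gamma)$, except on a negligible set of dates. The source therefore comes to rest after $y+O(\nu(y))$ dates.

The first two waits take one reading each. If $y\le a$, the source is at rest before the third reading, and the call is short. The call cannot end while the source remains below the window, so $a'\ge y/2$. It lasts several phases, so $a'\ge2a$.

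A short call ends within 19 phases, which forces $y\le2(2g)^{19}a\le Ka$. A long call ends within 12 phases of the source's coming to rest. Parts 1 and 2 follow.

*Step 3: transfer.* Over $[a,a^+]$, the variable $z_2$ gains $\phi(\Gamma)y+O(\nu(a^+))$. The variable $z_1$ ends at $O(\nu(a^+))$, and $z_3$ changes by $O(\nu(a^+))$. The present target was the source two calls earlier and the bystander one call earlier, so $z_2(a)=O(\nu(a))$. It is the next source, so

$$y^+=\frac{\phi(\Gamma)}{\phi(1)}\,y+O(\nu(a^+)).$$

This proves part 3. □

**Proof of Lemma 6.** Consider a late sweep that starts at date $t$. By Lemma 5, every previous call had size at most $2t$. A call in this sweep that starts at $a$ therefore has size at most $2\rho t+a$. The sweep ends by $(3K)^H\rho t\le\rho^{1.1}t$.

Fix an hourglass, with calls at dates $a_m$ and sizes $y_m$. It is called in at least three of the four sweeps of each round. Hence, for some constant $C$ and all large $m$,

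$$2^ja_m\le a_{m+j}\le C\rho^{1.5j}a_m .\tag{10}$$

Since $0.6\times1.5<1$, summing the recursion in Lemma 5 gives

$$y_m=Y\rho^m+O(a_m^{0.6})=Y\rho^m+o(\rho^m)$$

for some $Y\ge0$. It remains to exclude $Y=0$. The idea is that the source and target receive almost the same noise. Noise that drains the target also pushes the source out of idleness, which refills the target $\Gamma$ times over.

Suppose that $Y=0$, so that $y_m=O(a_m^{0.6})$. By the proof of Lemma 5, all three types are idle, and the control bits are not in transition, at all but $O(t^{0.6})$ dates up to $t$. At those idle dates $\sigma_r=\sigma$, by Lemma 1. Applying (F2) to $M_r-\sigma S$ gives

$$M_r(t)=\sigma S(t)+O(t^{0.4}).$$

Use the labels of the previous proof on $[a_m,a_{m+1}]$, and let $D_m$ be the sum of $d_1$ over this interval. Because $p_1=p_2$, both $z_1$ and $z_2$ receive total noise $N_m+O(a_m^{0.4})$, where

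$$N_m=-p_1\sigma\,\big(S(a_{m+1})-S(a_m)\big).$$

The target starts at rest. The source starts at $z_1\le O(\log a_m)$ and ends at rest. So (9) gives

$$\phi(1)\,y_{m+1}\ge0.99\,\Gamma D_m+N_m-O(a_m^{0.4}),\qquad 1.01D_m+N_m\ge-O(a_m^{0.4}).$$

Together these imply

$$y_{m+1}\ge\frac\rho2D_m-O(a_m^{0.4}),\qquad |N_m|=O(y_{m+1}+a_m^{0.4}).\tag{11}$$

Moreover, $D_m\ge y_m-O(\nu(y_m))\ge y_m-O(a_m^{0.4})$. Hence

$$y_m\le\frac2\rho\,y_{m+1}+O(a_m^{0.4}).$$

Iterate this inequality forward, using (10), the bound $y_{m+j}=O(a_{m+j}^{0.6})$, and $2\rho^{-0.1}<1$. The result is $y_m=O(a_m^{0.4})$.

By (11), $N_m=O(a_m^{0.4})$, and summing gives $S(a_m)=O(a_m^{0.4})$. But the ratios $a_{m+1}/a_m$ are bounded, so this contradicts (F3). □

**Proof of Lemma 7.** At a date $t$ between sweeps, let $\ell$ be the highest level and put $w=t/\rho^{\ell-1}$. Every call in a late sweep has size at most $2\rho^{\ell-1}$, where $\ell$ is evaluated at the end of the sweep. By part 1 of Lemma 5, the value $w'$ after the sweep satisfies

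$$w'\le\rho^{0.1}\max\{w,1\}\ \text{ for any sweep},\qquad w'\le\rho^{0.1}\max\{w/\rho,1\}\ \text{ for a full sweep}.$$

Thus eventually $w\le\rho^{0.1}$ after every full sweep. Also $w\ge1/3$ after a full sweep, because the highest hourglass has just been called.

A test call immediately follows a full sweep, so

$$y/a=(1+o(1))\,\rho^{1-\text{lag}}/w .$$

This exceeds $K$ if the lag is at most $1/2$, and it is below $1$ if the lag is at least $3/2$. Apply part 2 of Lemma 5. □

#### A.2.3 Completing the Proof

Start at a date beyond which Lemmas 3–7 apply. The controller's state and the levels at that date are arbitrary.

**Every epoch ends.** Each loop in E1 ends, because raising an hourglass eventually makes it the highest. In each full pass of E3, the timer gains $P$ on the reference, and no other hourglass gains more than $P-1$. So if E3 continued, the timer would become highest and its test would be positive. From now on, consider epochs that begin after the starting date.

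**The counters are exact.** In E1, an hourglass is raised only when its lag exceeds $1/2$. Its loop therefore lifts the highest level by less than $1/2$, and ends with its own lag below $3/2$. After E1, the lags of $0,\dots,n$ are all at most $\Delta$.

Measure levels relative to the reference. After E1 all levels are at most $\Delta$, and the counters' levels are at least $-\Delta$. We claim that, at the start of each step of $\mathcal U$, a counter with value $c$ has level in

$$[-\Delta,\Delta]-(P-1)c .$$

Suppose this holds at some step. The timer has just tested negative, so it is not highest. The spare has only been lowered. The highest level is therefore in $[0,\Delta]$.

After being raised by $2\Delta$, a counter with $c=0$ is highest, and its test is positive. A counter with $c\ge1$ has level at most $3\Delta-(P-1)=-2$, and its test is negative. The step is thus performed correctly, and the claim persists.

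**Epoch lengths roughly double.** Let $N$ be the number of steps of $\mathcal U$ in an epoch, and let $-X$ be the timer's level at the start of E3. The loop continues if the timer's level is at most $-3/2$, and stops if it is at least $\Delta$. Hence

$$X-3/2<PN\le X+\Delta+P.\tag{12}$$

The spare ends the epoch at level at most $\Delta-P-2PN$, and the next E1 can only raise the reference. Writing primes for the next epoch, $X'\ge2PN+P-\Delta$. By (12), $N'>2N$.

For an upper bound, note that the spare was the previous timer and had lag below $3/2$. After E1 its level is therefore at least $-\Delta$. The highest level at the end of the epoch is at most $\Delta+P$, so the next E1 raises the reference by a bounded amount. Thus $X'\le2PN+O(1)$ and $N'\le2N+O(1)$.

It follows that $N\to\infty$ and that eventually $N'\le3N$.

**The parameter is read correctly.** Let $a$ be the date at which $p_F$ turns off after E2. It has been on for many phases, so (6) gives $-3a\le x_F(a)\le-a/2$. For the rest of the epoch, the flag's drift is within 1% of $q$. In late epochs, the flag is therefore off until $a/(3q)$ and on from $5a/q$.

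Each step of $\mathcal U$ multiplies the date by a factor between $2$ and a constant that does not depend on $q$. For small $q$, the count $j$ in its first stage is thus within constant factors of $\log(1/q)$, again independently of $q$. When $q=2^{-e!}$ and $e$ exceeds a fixed $e_0$, the second stage recovers $e$. Every late epoch then performs the same third stage, after a delay that is bounded for fixed $e$.

**The alarm.** If program $e$ prints finitely often, all late epochs end outside the alarm states. The alarm is eventually off, so $I_1=1$ and $\lambda_1(t)\to\infty$.

If the program prints infinitely often, the third stage is in alarm states throughout steps $m+1,\dots,4m$ for arbitrarily large $m$. Each such interval, once $m$ is large, contains the end of an epoch, because the delay is bounded and $N'\le3N$. The alarm is therefore on throughout infinitely many cycles. By the settling property, $\theta_1$ is off at some date in each of them. □

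### A.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The wiring, and hence $k$, does not depend on $\beta$. Each $\hat\pi_i$ gives every type other than $\theta_1$ at least its true share, so its distance from $\pi$ is at most $\beta$. Only the flag's distribution depends on $q$, through (2) and (6). This proves part 1.

In state $R$, action $L$ has probability $1/2$ when $\theta_1$ is on, and $1/2-\beta$ when $\theta_1$ is off. In the latter case, Lemma 1 shows that the expected change in every $x_i$ is

$$\mu_i-2\beta\sigma_i\le-\beta\sigma,\tag{13}$$

whatever the other stances.

At profiles with $\lambda_1=0$, every $\gamma_i$ is therefore negative. At profiles with $\lambda_1=\infty$, $\gamma_i$ has the sign of $I_i$. Only $I_F$ depends on $q$, and it equals either $q>0$ or $q-2<0$. At each such profile two adjacent clock types agree, and by (4) the second drifts strictly away from its limit. This proves part 2.

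For part 3, consider any date at which $\theta_1$ is not on. A run of $R$ actions of fixed length moves $x_1$ far below the window. By (13), it then stays below forever with probability at least $1/2$, in which case learning is almost surely correct. The conditional probability of correct learning at such dates is thus bounded away from zero. By Lévy's zero–one law, almost surely either learning is correct or one of the events

$$E_T=\{\theta_1\text{ is on at every date }t\ge T\}$$

occurs.

Beliefs are deterministic functions of the actions. Every finite history has positive probability under both the true law and the fair-coin law. On $E_T$, the two laws have the same conditional action probabilities after date $T$. Their restrictions to $E_T$ are therefore mutually absolutely continuous.

If program $e$ prints infinitely often, Proposition 1 makes every $E_T$ null under the fair-coin law. Each is then null under the true law, so learning is complete.

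If it prints finitely often, some $E_T$ has positive fair-coin probability, and $\lambda_1(t)\to\infty$ almost surely on it. Both statements carry over to the true law. □

**Proof of Theorem 2 and Corollary 1.** Consider a rational model with $0^k\in\Lambda(R)$. While every type is off, $\log\boldsymbol\lambda$ moves as a random walk with bounded increments and strictly negative mean in each coordinate. As $N\to\infty$, the probability of correct learning therefore tends to one, uniformly over beliefs with $\max_i\lambda_i<1/N$. It follows that learning is complete if and only if

$$\text{for every }N\text{ there is a }t\text{ such that }\Pr\Big(\max_i\lambda_i(t)<1/N\Big)>1-1/N .$$

The probability in this condition is a computable rational number, so the property is $\Pi_2$.

Printing infinitely often is $\Pi_2$-complete, since it is equivalent to the infinitude of a computably enumerable set (Rogers 1967). Theorem 1 reduces it to complete learning: pad the program so that $e\ge e_0$, and form $\mathcal M(2^{-e!})$. This proves Theorem 2.

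Neither a $\Pi_2$-complete set nor its complement is computably enumerable, which gives Corollary 1. □
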